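# A PRECONDITIONED SUBSPACE ALGORITHM WITH A SINGLE RAYLEIGH–RITZ STEP

Claude

*Autonomous unpublished manuscript*

Preconditioned iterations for the smallest eigenvalues of a symmetric positive definite operator $A$ repeatedly compute Ritz values and feed them back as shifts. We ask whether linear convergence requires this feedback, and show that it does not. We give a linear recurrence with prescribed coefficients, applied separately to each of $s$ starting vectors, which computes no inner products. It needs rough a priori spectral bounds and a number of steps fixed in advance. Suppose that $\lambda_s<\lambda_{s+1}$, that the preconditioner is uniform, and that the starting subspace makes an angle bounded away from $\pi/2$ with the desired eigenspace. Then, in exact arithmetic, one Rayleigh–Ritz step on the span of the iterates gives accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ applications of $A$ and the preconditioner per vector, independently of the number of unknowns. This last step cannot be omitted: already for $s=1$, linear schemes with prescribed coefficients throughout need order $\log^2(1/\varepsilon)$ applications in the worst case.

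## 1. Introduction.

Let $A$ be a symmetric positive definite operator on a real $N$-dimensional space $V$ with inner product $(\cdot,\cdot)$. We write $(v,w)_A=(Av,w)$ and denote the associated vector and operator norms by $\|\cdot\|_A$. The eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and the eigenvectors $v_i$ are orthonormal in $(\cdot,\cdot)_A$. We seek the first $s<N$ eigenpairs and assume that $\lambda_s<\lambda_{s+1}$. Multiple eigenvalues are allowed. In place of $A^{-1}$ we have a symmetric positive definite preconditioner $B$ with

$$\|I-BA\|_A\le\gamma,\qquad 0<\gamma<1. \tag{1.1}$$

Bramble, Knyazev and Pasciak [2] studied the iteration which replaces each Ritz vector $v_i^n$ of the current subspace by

$$v_i^n-B(Av_i^n-\lambda_i^nv_i^n), \tag{1.2}$$

where $\lambda_i^n$ is its Ritz value. For simple eigenvalues and an accurate starting subspace, they proved convergence of the $i$th vector with asymptotic factor at most $1-(1-\gamma)(1-\lambda_i/\lambda_{s+1})$. Their aim was a parallel algorithm, and the updates (1.2) are indeed independent of one another. Between consecutive updates, however, all the vectors must meet in a Rayleigh–Ritz step.

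The same paper compares (1.2) with the method of D'yakonov and Knyazev [4], which uses the shift $\lambda_s^n$ for every vector. That method has no need of Ritz vectors, but in the experiments of [2] only its largest Ritz value converges. Inverse subspace iteration faces no such choice. It applies one operator to all vectors, and its Rayleigh–Ritz step can wait until the end [16]. This suggests the following question.

*Can a preconditioned method apply the same operator to every vector, postpone all inner products to the end, and still converge linearly to all $s$ eigenpairs at a rate independent of $N$?*

There is reason to expect a negative answer. The vector $v_i$ is fixed by $I-B(A-\sigma I)$ only when $\sigma=\lambda_i$, and without inner products the method cannot learn $\lambda_i$. One can imitate inverse iteration by solving every linear system to the final accuracy $\varepsilon$, but that takes order $\log^2(1/\varepsilon)$ applications of $B$.

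The theory of (1.2) has been much sharpened since [2]; see [11], [9], [20]. For a single vector variant, a weaker initial condition was found in [1]. Accelerated methods are given in [8] and, with a local convergence proof for one vector, in [14]. All of these compute Rayleigh quotients at every step.

Several methods reduce the amount of feedback or the accuracy of the inner solves.

- Two stage methods [7] freeze the shift during an inner iteration, but continue to update it between stages.
- The method of [18] performs the large Rayleigh–Ritz step periodically. It retains projections and small Rayleigh–Ritz problems at each step.
- Residual Arnoldi methods [6] and residual based Chebyshev filtering [10] tolerate inverses of fixed accuracy. They do so by working with residuals of current Ritz pairs.
- The relaxation strategy of [15] permits inexact solves late in a Krylov process, but starts with accurate ones.

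We know of no earlier preconditioned method for this problem with cost $O(\log(1/\varepsilon))$, uniformly in $N$, and a number of rounds of inner products that stays bounded as $\varepsilon\to0$.

In this paper we answer the question affirmatively. Up to a logarithm of spectral ratios, the work per digit in our estimate is the square root of that in the estimate of [2]. Random starting vectors are covered as well. We also prove that linear schemes with no inner products at all cannot improve on $\log^2(1/\varepsilon)$. In this sense, exactly one round of inner products is needed.

Our recurrence starts each inner solve from a multiple of the previous solution, a familiar device in inexact inverse iteration [5]. The new point is the choice of coefficients. They make the iterates the derivatives, at $\xi=1$, of a solution of a differential equation whose coefficient at the singular point $\xi=0$ is exactly $A^{-1}$. The errors of the inner solves can then be removed by Richardson extrapolation to $\xi=0$. The weights depend on the unknown eigenvalues, but they need not be found, since the final Rayleigh–Ritz step has the entire span at its disposal.

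Section 2 contains the algorithm and the results. The differential equation is studied in Section 3, and convergence is proved in Section 4. Section 5 contains the lower bound.

## 2. The algorithm.

We first replace $B$ by a fixed number $\nu$ of Chebyshev steps. Let $C_\nu$ be the Chebyshev polynomial of degree $\nu$, and define $\hat B$ by

$$E\equiv I-\hat BA=\frac{C_\nu((I-BA)/\gamma)}{C_\nu(1/\gamma)}.$$

Applying $\hat B$ takes $\nu$ applications of $B$, $\nu-1$ of $A$, and no inner products. Since $\cosh t\le e^{t^2/2}$, we have

$$\cosh^{-1}(1/a)\ge\sqrt{2(1-a)}\qquad\text{for }0<a\le1. \tag{2.1}$$

Consequently $\|E\|_A\le2\exp(-\nu\sqrt{2(1-\gamma)})$.

Choose a number $\Lambda>\lambda_s$, a number of steps $n\ge1$, and a starting subspace $V_s^0$ of dimension $s$. Put $h=1/(n\Lambda)$. For each vector $y^0$ in a basis of $V_s^0$, set $z^{-1}=0$ and compute, for $t=0,\dots,n-1$,

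$$
\begin{aligned}
z^t&=th\,z^{t-1}-\hat B\,(th\,Az^{t-1}-y^t),\\
y^{t+1}&=z^t+th\,y^t.
\end{aligned}\tag{2.2}
$$

Let $K^n$ be the span of the $s(n+1)$ vectors $y^t$ so obtained. The algorithm ends by computing the Ritz values $\lambda_1^n\le\lambda_2^n\le\cdots$ of $A$ on $K^n$ and the corresponding $(\cdot,\cdot)_A$ orthonormal Ritz vectors $v_i^n$.

Let $Q_i$ be the $(\cdot,\cdot)_A$ orthogonal projector onto $V_i=\operatorname{span}\{v_1,\dots,v_i\}$, and let $Q_W$ be that onto a subspace $W$. Define

$$\theta_i^n=\min_{w\in K^n}\|v_i-w\|_A,\qquad \lambda_*=\min(\Lambda,\lambda_{s+1}),$$

$$\beta_i=\Big(1-\frac{\lambda_i}{\lambda_*}\Big)^{1/2},\qquad R=\frac{100\,\Lambda}{\lambda_1\beta_s}.$$

**Theorem 2.1.** *Suppose that*

$$\|I-\hat BA\|_A\le R^{-4}. \tag{2.3}$$

*There is an $s$-dimensional subspace $W$, independent of $V_s^0$ and satisfying $\|Q_W-Q_s\|_A\le1/R$, with the following property. If*

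$$\omega\equiv\min_{0\ne y\in V_s^0}\frac{\|Q_Wy\|_A}{\|y\|_A}>0,$$

*then for $i=1,\dots,s$,*

$$\theta_i^n\le b_i\equiv\frac{40}{\omega}\,e^{-n\beta_i/2} \tag{2.4}$$

*and*

$$0\le1-\lambda_i/\lambda_i^n\le i\,b_i^2. \tag{2.5}$$

*Whenever $\lambda_i<\lambda_{i+1}$, and in particular for $i=s$, we also have*

$$\sum_{j=1}^i\|(I-Q_i)v_j^n\|_A^2\le\frac{\lambda_i}{\lambda_1}\,\frac{i^2b_i^2}{1-\lambda_i/\lambda_{i+1}}. \tag{2.6}$$

*Remark 2.1.* Condition (2.3) involves neither $n$ nor the desired accuracy. It holds with

$$\nu=\Big\lceil\frac{\log(2R^4)}{\sqrt{2(1-\gamma)}}\Big\rceil. \tag{2.7}$$

Overestimating $\Lambda$ or $R$ thus has only a logarithmic cost. The estimates (2.4) and (2.5) do not involve $N$, $\lambda_N$, or the gaps among the first $s$ eigenvalues. The proof does not use the symmetry of $\hat B$.

*Remark 2.2.* We count applications of $A$ and $B$ and rounds of inner products, in exact arithmetic. The algorithm stores $s(n+1)$ vectors, and forming its two Gram matrices takes $O(Ns^2n^2)$ operations. Like a power basis of a Krylov space, these vectors can be very ill conditioned. We make no claim about rounding errors or running times.

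**Corollary 2.1.** *Let $\nu$ be given by (2.7), and let $0<\varepsilon<1$. Consider either of the following starting subspaces.*

*(a) $V_s^0$ satisfies $\|Q_{V_s^0}-Q_s\|_A\le0.99$. In this case put $\Gamma=8$.*

*(b) $V_s^0$ is spanned by $s$ independent vectors which are standard Gaussian with respect to $(\cdot,\cdot)$. In this case fix $0<\delta<1$ and put $\Gamma=3s^2\delta^{-3/2}(\operatorname{tr}A/\lambda_1)^{1/2}$.*

*For $i\le s$, the choice $n=\lceil2\beta_i^{-1}\log(40\Gamma/\varepsilon)\rceil$ gives $\theta_i^n\le b_i\le\varepsilon$, with probability at least $1-\delta$ in case (b). The number of applications of $A$ and $B$ per starting vector is at most an absolute constant times*

$$\frac{\log R}{\sqrt{(1-\gamma)(1-\lambda_i/\lambda_*)}}\,\log\frac{\Gamma}{\varepsilon}.$$

We next consider omitting the final step. Let $\mathcal C_\gamma$ be the class of triples $(A,B,x)$, in all finite dimensions, such that (1.1) holds and

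$$1\le\lambda_1\le2,\qquad\lambda_2\ge4,\qquad\sin\angle_A(x,v_1)\le1/2.$$

A *linear scheme of length $m$* computes

$$w_0=x,\qquad w_j=Z_j\sum_{l<j}c_{jl}w_l\quad(j=1,\dots,m),\qquad Z_j\in\{A,B\},$$

and returns $\sum_lc_lw_l$. The real coefficients and the choices of $Z_j$ are the same for every triple. The scheme *has accuracy $\varepsilon$* if, for every triple in $\mathcal C_\gamma$, its output $w$ is nonzero and $\sin\angle_A(w,v_1)\le\varepsilon$.

**Theorem 2.2.** *For each $\gamma\in(0,1)$ there are positive constants $c$, $C$ and $\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$, the least length $m$ of a linear scheme with accuracy $\varepsilon$ satisfies*

$$c\log^2(1/\varepsilon)\le m\le C\log^2(1/\varepsilon).$$

*Remark 2.3.* On $\mathcal C_\gamma$ we may take $s=1$ and $\Lambda=4$, so that $R<600$. Then (2.2) is a linear scheme except for the output coefficients $c_l$, which are chosen by the Rayleigh–Ritz step. By (2.6), this one adaptive choice reduces the length to $O(\log(1/\varepsilon))$.

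## 3. Properties of the recurrence.

Replacing $(A,\hat B,\Lambda)$ by $(aA,\hat B/a,a\Lambda)$ only rescales the iterates. In this section and the next we therefore assume that $\lambda_*=1$. We also assume (2.3), complexify $V$, and write $\|\cdot\|$ for $\|\cdot\|_A$. Orthogonality refers to $(\cdot,\cdot)_A$, and $Q_s^\perp=I-Q_s$. Put

$$\tau=\beta_s/100,\qquad\rho=2eR.$$

Then

$$nh\le1,\qquad1<1/\lambda_1\le\Lambda/\lambda_1=R\tau,\qquad R\ge1/\tau\ge100.$$

The coefficient of $\xi^j$ in a power series $f$ is denoted by $f_j$ or $[f]_j$. We set $\|f\|_\rho=\sum_j\rho^j\|f_j\|$; this norm is submultiplicative. Define

$$D=-h\xi\frac{d}{d\xi},\qquad H(\xi)=(I-(1-\xi)E)^{-1}\hat B,\qquad P(\xi)=H(\xi)-A^{-1}.$$

Since $\hat B=(I-E)A^{-1}$, we have $H(\xi)=(I+\xi(I-E)^{-1}E)^{-1}A^{-1}$. Summing the geometric series gives

$$P(0)=0,\qquad\|P\|_\rho\le2\rho\|E\|/\lambda_1\le4e\tau R^{-2}\le\tau^2. \tag{3.1}$$

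Let $\Phi$ be the solution, on $|\xi-1|<1$, of

$$D\Phi=H\Phi,\qquad\Phi(1)=I. \tag{3.2}$$

**Lemma 3.1.** *We have*

$$K^n=\operatorname{span}\{\Phi^{(t)}(1)y:\ y\in V_s^0,\ 0\le t\le n\}. \tag{3.3}$$

*Moreover, $\|\Phi(\xi)^{\pm1}\|\le e^{2n\tau}$ for $|\xi-1|\le1/R$.*

*Proof.* Continue (2.2) for all $t$, with the same $h$, and form the formal series

$$Y(x)=\sum_t\frac{x^t}{t!\,h^t}\,y^t,\qquad Z(x)=\sum_t\frac{x^t}{t!\,h^t}\,z^t.$$

The two lines of (2.2) state that

$$Z=xEZ+\hat BY,\qquad h(1-x)Y'=Z.$$

With $\xi=1-x$, these give $DY=HY$. Hence $Y$ is the Taylor series of $\Phi(1-x)y^0$, which proves (3.3).

For $|\xi-1|\le1/R$, (3.1) gives $\|H(\xi)\|/(h|\xi|)\le2n\Lambda/\lambda_1=2nR\tau$. The bounds for $\Phi^{\pm1}$ follow from Gronwall's inequality along radii of this disc. ∎

*Remark 3.1.* Suppose that the second line of (2.2) is changed to $y^{t+1}=z^t+(th-\sigma)y^t$. Then $\Phi$ is multiplied by $\xi^{\sigma/h}$, and Leibniz's rule shows that $K^n$ does not change. Thus $K^n$ is shift invariant, as a Krylov space is, even though $\hat B$ need not commute with $A$. This explains why no eigenvalue has to be supplied during the iteration.

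The next lemma identifies the solutions of (3.2) associated with the unwanted eigenvalues. Its proof is the usual contraction argument for invariant subspaces [17], carried out for power series.

**Lemma 3.2.** *There are power series $F(\xi):V_s^\perp\to V_s$ and $G(\xi):V_s^\perp\to V_s^\perp$, with real coefficients, such that $J=I+F:V_s^\perp\to V$ satisfies*

$$HJ-DJ=JG \tag{3.4}$$

*and*

$$F(0)=0,\qquad\|F\|_\rho\le10^{-3},\qquad\big\|G-A^{-1}|_{V_s^\perp}\big\|_\rho\le2\tau^2.$$

*The spaces $S(\xi)=\operatorname{Range}J(\xi)$ satisfy $\Phi(\xi)S(1)=S(\xi)$ for $|\xi-1|<1$.*

*Proof.* The $V_s^\perp$ component of (3.4) defines

$$G=A^{-1}|_{V_s^\perp}+Q_s^\perp PJ.$$

The $V_s$ component then reads

$$(A^{-1}+hj)F_j-F_jA^{-1}=\big[(FQ_s^\perp-Q_s)P(I+F)\big]_j,\qquad j\ge0. \tag{3.5}$$

We have $A^{-1}+hj\ge1/\lambda_s$ on $V_s$, while $A^{-1}$ has norm at most one on $V_s^\perp$. The left side of (3.5) therefore has norm at least $(1/\lambda_s-1)\|F_j\|\ge\beta_s^2\|F_j\|$. So it is an invertible linear function of $F_j$, with inverse bounded by $\beta_s^{-2}$.

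On the ball $\|F\|_\rho\le10^{-3}$, the series in brackets has norm at most $2\tau^2$ and Lipschitz constant at most $3\tau^2$. Since $\tau^2/\beta_s^2=10^{-4}$, the contraction principle gives a solution in this ball. The identity $F_0=0$ and the bound for $G$ follow from (3.1).

Finally, if $Dw=Gw$, then $D(Jw)=HJw$ by (3.4). Thus $\Phi(\xi)S(1)\subset S(\xi)$, and the dimensions agree. ∎

Given a polynomial $q$, repeated use of (3.2) yields

$$q(D)\Phi=\Theta_q\Phi.$$

Here $\Theta_q$ is linear in $q$ and is defined by $\Theta_1=I$ and $\Theta_{zq}=D\Theta_q+\Theta_qH$. In particular, $\Theta_q$ is analytic on the whole disc $|\xi|<\rho$.

To describe its coefficients, introduce the operators

$$\mathcal H\chi=H\chi-D\chi,\qquad\mathcal Gw=Gw-Dw$$

on formal power series with values in $V$ and $V_s^\perp$, respectively. They also act on series modulo $\xi^{j+1}$. We give these finite dimensional spaces the Hilbert norm $(\sum_{l\le j}\rho^{2l}\|\chi_l\|^2)^{1/2}$.

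**Lemma 3.3.** *For every polynomial $q$ and every $j\ge0$,*

$$[\Theta_q\chi]_j=[q(\mathcal H-hj)\chi]_j,\qquad[\Theta_qJw]_j=[J\,q(\mathcal G-hj)w]_j. \tag{3.6}$$

*Modulo $\xi^{j+1}$, the numerical range of $\mathcal H$ lies within distance $\tau^2$ of $[0,\infty)$, and that of $\mathcal G$ lies within distance $2\tau^2$ of $[0,1+hj]$.*

*Proof.* By the product rule, $\Theta_{zq}\chi=D(\Theta_q\chi)+\Theta_q\mathcal H\chi$. Since $D$ multiplies the $j$th coefficient by $-hj$,

$$[\Theta_{zq}\chi]_j=[\Theta_q(\mathcal H-hj)\chi]_j.$$

Induction on the degree gives the first identity. The second follows because (3.4) implies $\mathcal H(Jw)=J\mathcal Gw$.

The operator $\mathcal H$ is the sum of the self-adjoint operator $\bigoplus_{l\le j}(A^{-1}+hl)$ and multiplication by $P$. The latter has norm at most $\|P\|_\rho\le\tau^2$. The same argument, with Lemma 3.2, applies to $\mathcal G$. ∎

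## 4. Convergence analysis.

We use the theorem of Crouzeix and Palencia [3]: if $M$ is an operator on a finite dimensional complex Hilbert space and $f$ is entire, then

$$\|f(M)\|\le(1+\sqrt2)\max\{|f(z)|:\ z\text{ in the numerical range of }M\}. \tag{4.1}$$

As in the analysis of the block Lanczos method [13], a Chebyshev polynomial damps the unwanted part of the spectrum. A Gaussian factor will offset its growth beyond the eigenvalue under consideration. Fix $i\le s$ and $1\le m\le n$, and put

$$\mu=1/\lambda_i,\qquad q=C_m,\qquad\psi(z)=\frac{\exp(-m\tau^{-3}(z-\mu)^2)}{C_m(\mu)}.$$

**Lemma 4.1.** *Let $j\ge0$. If $z$ is within distance $2\tau^2$ of $[0,1+hj]$, then*

$$|q(z-hj)|\le e^{j+2m\tau}. \tag{4.2}$$

*If $z$ is within distance $\tau^2$ of $[0,\infty)$, then*

$$|\psi(z)|\le2e^{m\tau-\sqrt2\,m\beta_i},\qquad|q(z-hj)\psi(z)|\le2e^{j+4m\tau}. \tag{4.3}$$

*Proof.* Define $g(z)\ge0$ by $\cosh g(z)=(|z-1|+|z+1|)/2$. If $z=\cosh w$, then $g(z)=|\operatorname{Re}w|$. Hence

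$$|C_m(z)|\le e^{mg(z)},\qquad C_m(\mu)\ge\tfrac12e^{mg(\mu)},$$

and $g(\mu)\ge\sqrt2\,\beta_i$ by (2.1). The function $\cosh g$ is 1-Lipschitz, and $|\cosh a-\cosh b|\ge(a-b)^2/2$ for $a,b\ge0$. Therefore

$$|g(z)-g(z')|\le\sqrt{2|z-z'|}. \tag{4.4}$$

We also have

$$g(u-a)\le g(u)+a\qquad\text{for real }u\ge-\tfrac12,\ a\ge0. \tag{4.5}$$

Indeed, $g$ is nondecreasing on $[-1,\infty)$, which settles the case $u-a\ge-1$. Otherwise $\cosh g(u-a)=a-u\le a+\frac12\le\cosh a$.

By (4.5), $g\le hj$ on $[-hj,1]$. Together with (4.4) and $mh\le1$, this proves (4.2).

For (4.3), put $u=\operatorname{Re}z$ and $d=|u-\mu|$. Since $|\operatorname{Im}z|\le\tau^2$,

$$|\psi(z)|\le2\exp\big(m(\tau-\tau^{-3}d^2-g(\mu))\big),$$

which gives the first inequality. By (4.4) and (4.5),

$$g(z-hj)\le g(\mu)+\sqrt{2d}+hj+\sqrt2\,\tau.$$

The second inequality follows because $\sqrt{2d}-\tau^{-3}d^2\le3\tau/4$ for all $d\ge0$. ∎

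From now on we write $\Theta=\Theta_q$.

**Lemma 4.2.** *For $|\xi|\le3/2$ and $v\in S(\xi)$,*

$$\|\Theta(\xi)v\|\le3e^{2m\tau}\|v\|. \tag{4.6}$$

*There is a function $\chi$, analytic for $|\xi|<\rho$, such that*

$$\|\chi(\xi)\|\le5e^{m\tau-\sqrt2\,m\beta_i}\qquad\text{for }|\xi|\le3/2, \tag{4.7}$$

*and such that $\phi=\Theta\chi$ satisfies*

$$\phi_0=v_i,\qquad\|\phi_j\|\le5e^{4m\tau}(2R)^{-j}. \tag{4.8}$$

*Proof.* Apply the second identity in (3.6) to a constant $w\in V_s^\perp$. By Lemma 3.3, (4.1) and (4.2),

$$\|[\Theta Jw]_j\|\le(1+\sqrt2)\|J\|_\rho\,e^{2m\tau}(e/\rho)^j\|w\|.$$

Here $e/\rho=1/(2R)\le1/200$ and $\|J\|_\rho\le1.001$. Summing over $j$ and using $\|J(\xi)w\|\ge\|w\|$ gives (4.6).

Regard $v_i$ as a constant series, and define $\chi=\psi(\mathcal H)v_i$ modulo each power $\xi^{j+1}$. Truncation commutes with $\mathcal H$, so these definitions determine a single power series. By (4.1) and (4.3),

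$$\|\chi_j\|\le2(1+\sqrt2)\,e^{m\tau-\sqrt2\,m\beta_i}\rho^{-j}.$$

This proves analyticity and (4.7).

Finally, (3.6) gives

$$\phi_j=[q(\mathcal H-hj)\psi(\mathcal H)v_i]_j.$$

For $j=0$ this equals $q(\mu)\psi(\mu)v_i=v_i$. The bound in (4.8) follows by applying (4.1) to the function $q(z-hj)\psi(z)$. ∎

*Proof of Theorem 2.1.* Let $W=S(1)^\perp$. The space $S(1)$ is the graph of $F(1)$ over $V_s^\perp$, and $F(0)=0$. Hence

$$\|Q_W-Q_s\|\le\|F(1)\|\le\|F\|_\rho/\rho\le1/R.$$

Since $\omega>0$, we have $V=V_s^0\oplus S(1)$. Let $\Pi$ be the projector onto $S(1)$ along $V_s^0$. For every $v$,

$$\omega\|(I-\Pi)v\|\le\|Q_W(I-\Pi)v\|=\|Q_Wv\|\le\|v\|,$$

so $\|\Pi\|\le2/\omega$. Choose

$$k=\Big\lfloor\frac{0.6\,n\beta_i}{\log R}\Big\rfloor,\qquad m=n-k.$$

Since $R\ge100$, we have $m\ge0.86\,n$, and so $\sqrt2\,m\ge1.2\,n$.

With $\chi$ and $\phi$ from Lemma 4.2, write $\phi=f+r$ near $\xi=1$, where

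$$f=\Theta\Phi(I-\Pi)\Phi^{-1}\chi,\qquad r=\Theta\Phi\,\Pi\,\Phi^{-1}\chi.$$

Let $\mathcal L$ denote extrapolation of degree $k$ from $\xi=1$ to $\xi=0$:

$$\mathcal Lf=\sum_{l=0}^k\frac{(-1)^l}{l!}f^{(l)}(1).$$

We show that $\mathcal Lf$ lies in $K^n$, that $\mathcal L\phi$ is close to $v_i$, and that $\mathcal Lr$ is small.

First, $f=(q(D)\Phi)\,y(\xi)$, where $y=(I-\Pi)\Phi^{-1}\chi$ takes its values in $V_s^0$. By Leibniz's rule, $f^{(l)}(1)$ is a combination of vectors $\Phi^{(t)}(1)y'$ with $y'\in V_s^0$ and $t\le m+l$. Thus $\mathcal Lf\in K^n$ by (3.3).

Second, $\mathcal L1=1$ and $\mathcal L\xi^j=0$ for $1\le j\le k$, while $|\mathcal L\xi^j|\le2^j$ for every $j$. By (4.8) and $\tau\le\beta_i/100$,

$$\|\mathcal L\phi-v_i\|\le5e^{4n\tau}\sum_{j>k}R^{-j}\le6e^{4n\tau}R^{-k-1}\le6e^{-0.56\,n\beta_i}. \tag{4.9}$$

Third, $\Phi\Pi\Phi^{-1}\chi$ takes its values in $S(\xi)$. For $|\xi-1|\le1/R$, Lemma 3.1, (4.6) and (4.7) give

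$$\|r(\xi)\|\le30\,\omega^{-1}e^{7n\tau-1.2\,n\beta_i}.$$

Cauchy's estimates on this disc then yield

$$\|\mathcal Lr\|\le33\,\omega^{-1}R^ke^{7n\tau-1.2\,n\beta_i}\le33\,\omega^{-1}e^{-0.53\,n\beta_i}. \tag{4.10}$$

Adding (4.9) and (4.10), and taking real parts, proves (2.4).

The remaining estimates are standard consequences; compare [2, Section 3]. The lower bound in (2.5) is the Courant–Fischer theorem. For the upper bound we may assume that $\sigma\equiv ib_i^2<1$. Since $b_j\le b_i$ for $j\le i$, the orthogonal projection $w$ of any nonzero $v\in V_i$ onto $K^n$ satisfies $\|v-w\|^2\le\sigma\|v\|^2$. These projections therefore fill an $i$-dimensional subspace. Moreover,

$$\|Q_iw\|\ge\frac{(w,v)_A}{\|v\|}=\frac{\|w\|^2}{\|v\|}\ge\sqrt{1-\sigma}\,\|w\|.$$

Hence $(w,w)\ge(1-\sigma)(Aw,w)/\lambda_i$ on that subspace, and (2.5) follows from the Courant–Fischer theorem.

For (2.6), put $a_l=\sum_{j\le i}(v_j^n,v_l)_A^2\in[0,1]$. The left side of (2.6) equals both $\sum_{l>i}a_l$ and $\sum_{l\le i}(1-a_l)$. Thus

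$$\sum_{j\le i}\Big(\frac1{\lambda_j}-\frac1{\lambda_j^n}\Big)=\sum_{l\le i}\frac{1-a_l}{\lambda_l}-\sum_{l>i}\frac{a_l}{\lambda_l}\ge\Big(\frac1{\lambda_i}-\frac1{\lambda_{i+1}}\Big)\sum_{l>i}a_l.$$

By (2.5), the first sum is at most $i^2b_i^2/\lambda_1$. This proves (2.6). ∎

*Proof of Corollary 2.1.* It suffices to show that $1/\omega\le\Gamma$. In case (a),

$$\omega\ge\sqrt{1-0.99^2}-1/R>1/8.$$

In case (b), let $y_1,\dots,y_s$ be the starting vectors, and let $w_1,\dots,w_s$ be an orthonormal basis of $W$. The space $W$ is not random. The matrix with entries $(Aw_k,y_l)$ therefore has the form $\Sigma^{1/2}U$, where $U$ is a standard Gaussian matrix and $\Sigma=((Aw_k,Aw_l))\ge\lambda_1I$. Consequently, with $\|\cdot\|_F$ the Frobenius norm,

$$1/\omega\le\lambda_1^{-1/2}\|U^{-1}\|_F\Big(\sum_l\|y_l\|^2\Big)^{1/2}.$$

By Markov's inequality, $\sum_l\|y_l\|^2\le2s\operatorname{tr}A/\delta$ except with probability at most $\delta/2$. The reciprocal of the length of a row of $U^{-1}$ is the distance of one column of $U$ from the span of the others. It is distributed as the modulus of a standard normal variable. Hence all rows have length at most $2s/\delta$, except with probability at most $\delta/2$. Combining these bounds gives $1/\omega\le\Gamma$. ∎

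## 5. Schemes without inner products.

In this section we prove Theorem 2.2. Fix a linear scheme of length $m$ and accuracy $\varepsilon\le1/2$. Its output is $p(A,B)x$, where $p$ is a polynomial in two noncommuting letters. Put $T=BA$.

The first lemma measures the length of the scheme by the dimension of a space of quotients of $p$. This is a standard idea in noncommutative algebraic complexity [12].

**Lemma 5.1.** *There is a linear space $\mathcal P$ of polynomials in $T$ and $B$, of dimension at most $m+2$, which contains $p$ and has the following property. Each nonconstant $q\in\mathcal P$ can be written as*

$$q=a+q_1T+q_2B, \tag{5.1}$$

*where $a\in\mathbb R$ and $q_1,q_2\in\mathcal P$ have lower degree.*

*Proof.* We first show that $p$ is a polynomial in $T$ and $B$. Let $(A,B)$ satisfy (1.1) with $A\ge4I$. Apply the scheme to $1\oplus A$, $1\oplus B$ and $x=(1,x')$, where $\|x'\|_A\le1/2$. Its accuracy implies

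$$\|p(A,B)\|_A\le2|p(1,1)|.$$

Substitute $B=TA^{-1}$. Then $T$ may be any $(\cdot,\cdot)_A$ self-adjoint operator with $\|T-I\|_A\le\gamma$, and $p$ has degree at most $m$ in $T$. By polynomial interpolation along lines through $I$, $p$ is bounded for self-adjoint $T$ with $\|T\|_A\le2$, uniformly in $A$. By interpolation along lines through $0$, so is its part $p_j$ of degree $j$ in $T$.

Write $p_j=\sum_kc_kA^{k_0}BA^{k_1}\cdots BA^{k_j}$. In an $(\cdot,\cdot)_A$ orthonormal basis indexed by $0,\dots,j$, let $A=\operatorname{diag}(a_0,\dots,a_j)$, and let $T$ be the adjacency matrix of the path $0,1,\dots,j$. The $(0,j)$ entry of $p_j$ is

$$\sum_kc_k\,a_0^{k_0}a_1^{k_1-1}\cdots a_j^{k_j-1}.$$

This Laurent polynomial is bounded on $[4,\infty)^{j+1}$, so it contains no positive power of any variable. Thus $k_0=0$ and $k_l\le1$ whenever $c_k\ne0$. Every word of $p$ is therefore a product of factors $B$ and $BA$.

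The definition of the scheme gives strictly lower triangular scalar matrices $L_A,L_B$ of order $m+1$ such that $p$ is the first entry of the row

$$r=c^{\mathsf T}(I-L_AA-L_BB)^{-1}.$$

The inverse is a finite sum, and $r=c^{\mathsf T}+rL_AA+rL_BB$. Hence the span of $1$ and the entries of $r$ is closed under the two operations which select the words ending in a given letter and delete that letter. Let $\mathcal P$ consist of the polynomials in $T$ and $B$ that lie in this span. In (5.1), $q_2$ is obtained from $q$ by one such operation and $q_1$ by two. ∎

Our examples are built from free semicircular operators [19], although only their definition is needed. Let $\mathcal F$ be the real Hilbert space with orthonormal basis $\{e_w\}$ indexed by the finite words in the letters $1,2$. Denote its inner product and norm by $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Let $\Omega$ be the basis vector of the empty word, and let $P_\Omega$ be the orthogonal projector onto its span. For $a=1,2$ put

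$$\ell_ae_w=e_{aw},\qquad X_a=\ell_a+\ell_a^*,$$

so that $X_a$ has norm at most 2. With $\alpha=\gamma/40$ and $t\ge0$, define

$$T=I-\alpha X_1,\qquad B_t=\alpha(3I+X_2)+tP_\Omega.$$

Let

$$K=\{q(T,B_0)\Omega:\ q\in\mathcal P\}.$$

This space has dimension at most $m+2$ and consists of finitely supported vectors. Finally, define contractions $S_1,S_2$ by $S_a\Omega=0$ and $S_ae_{wb}=\delta_{ab}e_w$.

**Lemma 5.2.** *The space $K$ contains $p(T,B_t)\Omega$ for every $t$, and it is invariant under $S_1$ and $S_2$.*

*Proof.* Write $q^t=q(T,B_t)$. By (5.1),

$$q^t-q^0=(q_1^t-q_1^0)T+(q_2^t-q_2^0)B_t+t\,q_2^0P_\Omega.$$

Induction on the degree shows that $q^t-q^0$ has its range in $K$ for every $q\in\mathcal P$. This proves the first assertion.

A check on basis vectors gives $[S_a,X_b]=\delta_{ab}P_\Omega$. Thus $[S_a,T]$ and $[S_a,B_0]$ are multiples of $P_\Omega$. Since

$$[S_a,q^0]=[S_a,q_1^0]T+[S_a,q_2^0]B_0+q_1^0[S_a,T]+q_2^0[S_a,B_0],$$

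the same induction shows that $[S_a,q^0]$ has its range in $K$. Finally, $S_aq^0\Omega=[S_a,q^0]\Omega$. ∎

We now find the eigenvectors of these examples. Let $1<\lambda<2$. The equation

$$1+\zeta_1^2+\zeta_2^2-\zeta_1/\alpha+3\zeta_2=0,\qquad\zeta_2=\lambda\zeta_1, \tag{5.2}$$

has a solution with $\alpha<\zeta_1<2\alpha$, because its left side changes sign on that interval. For this solution $\zeta_1^2+\zeta_2^2<1/64$. Define

$$u_\lambda=\sum_{j\ge0}(\zeta_1\ell_1+\zeta_2\ell_2)^j\Omega.$$

Then

$$\ell_a^*u_\lambda=S_au_\lambda=\zeta_au_\lambda,\qquad(\zeta_1\ell_1+\zeta_2\ell_2)u_\lambda=u_\lambda-\Omega. \tag{5.3}$$

**Lemma 5.3.** *For every $\lambda\in(1,2)$, the distance from $u_\lambda$ to $K$ is at most $2\varepsilon$.*

*Proof.* Take $t=\alpha/\zeta_2$. By (5.3) and (5.2),

$$(T-\lambda B_t)u_\lambda=\Big(1-3\alpha\lambda-\frac{\alpha}{\zeta_1}-\alpha\zeta_1(1+\lambda^2)\Big)u_\lambda+\Big(\frac{\alpha}{\zeta_1}-\lambda t\Big)\Omega=0.$$

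Compress $T$ and $B_t$ to the span of the words of length at most $L$, where $L\ge m$. This does not change $p(T,B_t)\Omega$. On this finite dimensional space set

$$(v,w)=\langle B_tv,w\rangle,\qquad A=B_t^{-1}T,\qquad B=B_t.$$

Both $A$ and $B$ are symmetric positive definite with respect to $(\cdot,\cdot)$. Furthermore $(v,w)_A=\langle Tv,w\rangle$ and $BA=T$, so (1.1) holds. The norms $\|\cdot\|_A$ and $|\cdot|$ differ by factors between $\sqrt{1-2\alpha}$ and $\sqrt{1+2\alpha}$.

If $\langle v,\Omega\rangle=0$, then

$$\langle Tv,v\rangle\ge(1-2\alpha)|v|^2\ge20\alpha|v|^2\ge4\langle B_tv,v\rangle.$$

Hence $\lambda_2\ge4$. The truncation of $u_\lambda$ has a residual tending to zero as $L\to\infty$, and $T$, $B_t$ and their inverses are bounded uniformly in $L$. It follows that $\lambda_1\to\lambda$ and that the direction of $v_1$ tends to that of $u_\lambda$.

In $\mathcal F$, the sine of the angle between $\Omega$ and $u_\lambda$ is $(\zeta_1^2+\zeta_2^2)^{1/2}<1/8$. Thus $(A,B,\Omega)\in\mathcal C_\gamma$ for large $L$. Using the accuracy of the scheme and letting $L\to\infty$, we obtain a multiple $w$ of $p(T,B_t)\Omega$ with

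$$|w-u_\lambda|\le\Big(\frac{1+2\alpha}{1-2\alpha}\Big)^{1/2}\varepsilon\,|u_\lambda|\le2\varepsilon.$$

By Lemma 5.2, $w\in K$. ∎

*Proof of Theorem 2.2.* Consider

$$M=I+S_1^2+S_2^2-S_1/\alpha+3S_2.$$

Its norm is at most $2/\alpha$, and $Mu_\lambda=0$ for every $\lambda\in(1,2)$ by (5.2) and (5.3). It leaves $K$ invariant. Since $M-I$ shortens words, $M-I$ is nilpotent on $K$, and so

$$\det(M|_K)=1. \tag{5.4}$$

We show that $M|_K$ nevertheless has many small singular values.

Let $d$ be the largest integer with $4d(40/\alpha)^d\le\varepsilon^{-1/2}$. For small $\varepsilon$ we have $d\ge2$ and $d\ge c'\log(1/\varepsilon)$, where $c'>0$ depends only on $\gamma$. For $l=1,\dots,d$, put

$$\sigma_l=1+\frac l{d+1},\qquad g_l=\prod_{k\ne l}(\ell_2-\sigma_k\ell_1)\,\Omega,$$

with the factors in any order. Then $|g_l|\le5^{(d-1)/2}$. By (5.3), $\langle g_l,u_{\sigma_k}\rangle=0$ for $k\ne l$, and

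$$|\langle g_l,u_{\sigma_l}\rangle|\ge\alpha^{d-1}\frac{(l-1)!\,(d-l)!}{(d+1)^{d-1}}\ge\frac{\alpha^{d-1}(d-1)!}{(2(d+1))^{d-1}}\ge\Big(\frac\alpha{6e}\Big)^{d-1}.$$

Every combination $u=\sum_la_lu_{\sigma_l}$ therefore satisfies $|u|\ge(\alpha/40)^d\max_l|a_l|$.

By Lemma 5.3, choose $w_l\in K$ with $|w_l-u_{\sigma_l}|\le2\varepsilon$, and put $w=\sum_la_lw_l$. Then

$$|w-u|\le2d\varepsilon(40/\alpha)^d|u|\le\tfrac12\sqrt\varepsilon\,|u|.$$

In particular $|w|\ge|u|/2$, so the $w_l$ are independent. On their span,

$$|Mw|=|M(w-u)|\le(2/\alpha)\sqrt\varepsilon\,|w|.$$

Thus $d$ singular values of $M|_K$ are at most $(2/\alpha)\sqrt\varepsilon$, and the others are at most $2/\alpha$. By (5.4),

$$1\le(2/\alpha)^{m+2}\varepsilon^{d/2}.$$

Since $d\ge c'\log(1/\varepsilon)$, this proves the lower bound.

For the upper bound, return $\hat B^kx$, where $\hat B$ is as in Section 2 with $\|E\|_A\le\eta$. We have

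$$\|\hat B^k-A^{-k}\|_A\le\big((1+\eta)^k-1\big)\lambda_1^{-k},\qquad\|\lambda_1^kA^{-k}x-Q_1x\|_A\le2^{-k}\|x\|_A.$$

Take $k=\lceil\log_2(4/\varepsilon)\rceil$ and $\eta=\varepsilon/(8k)$. Then $\lambda_1^k\hat B^kx$ differs from $Q_1x$ by at most $\frac12\varepsilon\|x\|_A\le\varepsilon\|Q_1x\|_A$, so the scheme has accuracy $\varepsilon$. Both $k$ and $\nu$ are $O(\log(1/\varepsilon))$, and the length is at most $2k\nu$. ∎

## References

1. F. Alimisis, D. Kressner, N. Shao and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665.
2. J.H. Bramble, A.V. Knyazev and J.E. Pasciak, *A subspace preconditioning algorithm for eigenvector/eigenvalue computation*, Adv. Comput. Math. **6** (1996), 159–189.
3. M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. **38** (2017), 649–655.
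4. E.G. D'yakonov and A.V. Knyazev, *On an iterative method for finding lower eigenvalues*, Russian J. Numer. Anal. Math. Modelling **7** (1992), 473–486.
5. G.H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT **40** (2000), 671–684.
6. Z. Jia and C. Li, *On inner iterations in the shift-invert residual Arnoldi method and the Jacobi–Davidson method*, arXiv:1109.5455.
7. A.V. Knyazev, *Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem*, Soviet J. Numer. Anal. Math. Modelling **2** (1987), 371–396.
8. A.V. Knyazev, *Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput. **23** (2001), 517–541.
9. A.V. Knyazev and K. Neymeyr, *A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems*, Linear Algebra Appl. **358** (2003), 95–114.
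10. N. Kodali, K. Ramakrishnan and P. Motamarri, *Residual-based Chebyshev filtered subspace iteration for Hermitian eigenvalue problems tolerant to inexact matrix-vector products*, arXiv:2503.22652.
11. K. Neymeyr, *A geometric theory for preconditioned inverse iteration applied to a subspace*, Math. Comp. **71** (2002), 197–216.
12. N. Nisan, *Lower bounds for non-commutative computation*, Proc. 23rd ACM Symposium on Theory of Computing, 1991, pp. 410–418.
13. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal. **17** (1980), 687–706.
14. N. Shao, W. Chen and Z. Bai, *EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity*, SIAM J. Matrix Anal. Appl. **46** (2025).
15. V. Simoncini, *Variable accuracy of matrix-vector products in projection methods for eigencomputation*, SIAM J. Numer. Anal. **43** (2005), 1155–1174.
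16. G.W. Stewart, *Accelerating the orthogonal iteration for the eigenvectors of a Hermitian matrix*, Numer. Math. **13** (1969), 362–376.
17. G.W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev. **15** (1973), 727–764.
18. E. Vecharynski, C. Yang and J.E. Pask, *A projected preconditioned conjugate gradient algorithm for computing many extreme eigenpairs of a Hermitian matrix*, J. Comput. Phys. **290** (2015), 73–89.
19. D.V. Voiculescu, K.J. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, Providence, 1992.
20. M. Zhou and K. Neymeyr, *Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers*, Electron. Trans. Numer. Anal. **58** (2023), 597–620.
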